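# The Backbone of Random Weighted MAX-k-SAT with Diffuse Weights Jumps at the Satisfiability Threshold for Every k ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backbone of a weighted MAX-SAT instance is the set of literals shared by all optimal assignments. In 1999, Monasson, Zecchina, Kirkpatrick, Selman and Troyansky predicted that, for $k\ge3$, the backbone of a random $k$-CNF formula jumps to linear size at the satisfiability threshold. We prove this jump for random weighted MAX-$k$-SAT, for every $k\ge3$, provided that the weights are i.i.d. and diffuse: no single value has non-vanishing probability. Below the threshold the backbone has $o(n)$ literals. At every fixed density above it the backbone has at least $c_kn$ literals with high probability, where $c_k>0$ depends only on $k$. For $k=3$ the jump is at least $0.37n$. For atomless weights its height is $(1-(1+o_k(1))2^{-k-1})n$ as $k\to\infty$. The results apply to unweighted formulas once ties between maximum satisfiable subformulas are broken by a random perturbation of the weights, however small.

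## 1. Introduction

The weighted Maximum Satisfiability problem (weighted MAX-SAT) asks for an assignment that maximizes the total weight of the satisfied clauses. The literals common to all optimal assignments form its backbone. Backbone guided heuristics estimate these literals and use them to restrict the search [1, 2]. Jiang, Xuan and Hu [1] designed such a heuristic for weighted instances. They also showed that retrieving a fixed fraction of the backbone is NP-hard, by passing to a biased instance in which small extra weights break ties. This line of work presupposes that typical instances have a large backbone.

The main reason to expect one comes from statistical physics. Monasson, Zecchina, Kirkpatrick, Selman and Troyansky [3, 4] considered random $k$-CNF formulas with $n$ variables and $\alpha n$ clauses. They predicted that, as $\alpha$ crosses the satisfiability threshold $\alpha_k$, the fraction of variables in the backbone grows continuously for $k=2$ but jumps for $k\ge3$. Their experiments suggested a jump of about $0.5$ for $k=3$, and they proposed it as an explanation for the cost of search near the threshold.

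Rigorous work has dealt with related quantities. Bollobás et al. [5] introduced the spine, which bounds the backbone from above for any weights, and proved that it is continuous for $k=2$. Istrate, Boettcher and Percus [6] proved that the spine jumps for $k\ge3$, and pointed out that this is weaker than a jump of the backbone. Achlioptas and Ricci-Tersenghi [7] found frozen variables in individual clusters of solutions for $k\ge9$, at densities where the backbone is still $o(n)$. Krivelevich, Sudakov and Vilenchik [8] proved that a greedily built satisfiable subformula has a large backbone when the density is a sufficiently large constant. The existence of $\alpha_k$ is now known [9–12]. However, to our knowledge, no jump of the backbone has been proved for any version of random MAX-$k$-SAT.

In this paper, we prove the jump for every $k\ge3$ when the weights are i.i.d. and *diffuse*, meaning that the largest atom of their law tends to zero. This covers every continuous law, and uniform integers in $\{1,\dots,W\}$ with $W\to\infty$ arbitrarily slowly. Firstly, for every $\alpha>\alpha_k$, the backbone fraction is asymptotically at least the smallest positive root of
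$$1-b=\exp\!\big(-k\alpha(b/2)^{k-1}\big).\tag{1}$$
This root stays away from zero as $\alpha\downarrow\alpha_k$, and exceeds $0.37$ there when $k=3$. Secondly, the same bound holds for unweighted formulas after random tie-breaking. Thirdly, for atomless weights and large $k$, the fraction of variables outside the backbone just above the threshold is $(1+o_k(1))2^{-k-1}$. We claim nothing about the backbone of an unweighted unsatisfiable formula without tie-breaking.

The proof rests on one observation. Above the threshold, a random instance contains linearly many small trees that act as unit clauses of very small weight, this weight being the difference of two nearly equal clause weights. Adding a few more such trees does not change the distribution of the instance noticeably. By inclusion–exclusion, random literals that are cheap to satisfy separately are then cheap to satisfy together, and this yields (1). The idea that a small perturbation forces independence is familiar from the pinning lemma [13, 14]. Here the instance already contains the perturbation, so the model need not be changed.

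Section 2 gives the definitions and the known results that we use. Section 3 proves that cheap literals are compatible, and Section 4 derives the jump. Section 5 computes its height for large $k$. Section 6 concludes.

## 2. Preliminaries

This section fixes the model and the notation. The parameters $k\ge3$ and $\alpha>0$ do not depend on $n$. We write w.h.p. for "with probability tending to 1 as $n\to\infty$".

**Definition 1.** An *instance* $F$ is a finite multiset of clauses with positive weights. The *cost* $c_F(\sigma)$ of an assignment $\sigma$ is the total weight of the clauses that it violates. Let $\mathrm{opt}(F)$ be the minimum cost. The *excess* of $\sigma$ is $c_F(\sigma)-\mathrm{opt}(F)$, and $\sigma$ is *optimal* if its excess is zero.

**Definition 2.** The *backbone* $\mathrm{bone}(F)$ is the set of literals that are true in every optimal assignment. The *price* $h_F(\ell)$ of a literal $\ell$ is the least excess of an assignment that makes $\ell$ true.

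Thus $\neg\ell\in\mathrm{bone}(F)$ if and only if $h_F(\ell)>0$. At most one literal of each variable has positive price.

**Definition 3.** Let $\mu_n$ be a probability law on $(0,\infty)$. The *random instance* $F(n,\alpha)$ has $n$ variables and $m=\lfloor\alpha n\rfloor$ independent uniform clauses, each on $k$ distinct variables. The weights are drawn from $\mu_n$, independently of each other and of the clauses. They are *diffuse* if $\sup_w\mu_n(\{w\})\to0$.

**Definition 4.** Given an instance with $m$ clauses and integer weights, the *biased instance* is obtained by adding to each weight an independent uniform number from $(0,\rho)$, for some $0<\rho\le1/m$.

The added weights sum to less than 1, and almost surely no two sets of clauses have the same total weight. Hence the optimal assignments of the biased instance are exactly the solutions of one maximum-weight satisfiable subformula of the original. This differs from the construction in [1], which adds unit clauses and isolates a single assignment. In particular, our perturbation does not change the backbone of a satisfiable formula.

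**Definition 5.** Let $\psi(b)=\exp(-k\alpha(b/2)^{k-1})$. We denote by $b_k(\alpha)$ the smallest root of $\psi(b)=1-b$ in $(0,1)$, when there is one.

Since $k\ge3$, we have $\psi(b)>1-b$ for $0<b<b_k(\alpha)$. If there is no root, this inequality holds on all of $(0,1]$.

We use two known facts. The threshold in Fact 1 was established in [9] for large $k$ and in [10, 11] for all $k$. The stated form is from Panchenko [12, Theorem 1.1 and Section 7].

**Fact 1.** For every $k\ge3$ there is a constant $\alpha_k$ with the following properties. If $\alpha<\alpha_k$, then $F(n,\alpha)$ is satisfiable w.h.p. If $\alpha>\alpha_k$, there is $\varepsilon=\varepsilon(k,\alpha)\in(0,1)$ such that w.h.p. every assignment violates at least $\varepsilon m$ clauses.

**Fact 2.** We have $\alpha_3\le4.4898$ [15], and $\alpha_k=2^k\ln2-(1+\ln2)/2+o_k(1)$ as $k\to\infty$ [16].

It is convenient to work with the *Poisson instance* $F_N$, where $N=n+O(1)$. It has $N$ variables and a Poisson number of clauses with mean $\alpha N$. Each clause is an ordered tuple of $k$ independent uniform literals, with a weight drawn from $\mu_n$. Changing the mean by $O(1)$ changes its law by $o(1)$ in total variation. Lemma 9 in the Appendix transfers w.h.p. statements about the size of the backbone from $F_n$ to $F(n,\alpha)$.

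## 3. Cheap Literals in Random Weighted MAX-SAT

In this section and in Section 4.1, the weights are diffuse, $\alpha>\alpha_k$, and $F=F_n$. The instances $F$ and $F(n,\alpha)$ can be coupled to differ w.h.p. in $o(n)$ clauses. So by Fact 1, w.h.p.
$$\text{every assignment violates at least a fraction }\varepsilon-o(1)\text{ of the clauses of }F.\tag{2}$$

### 3.1 The Scale of the Weights

Since $\mu_n$ is arbitrary, we measure prices by quantiles. Let $t=t_n$ be the least number with $\mu_n((0,t])\ge\varepsilon/2$. By diffuseness, $\mu_n((0,t])\to\varepsilon/2$.

Draw $w,w'$ independently from $\mu_n$ conditioned on $(0,t]$, and put $D=|w-w'|$. For rational $q\in(0,1)$, let $\xi(q)=\xi_n(q)$ be the least number with $\Pr[D\le\xi(q)]\ge q$.

**Lemma 1.** For fixed $q$, we have $\Pr[D\le\xi(q)]\to q$ and $\mu_n((0,\xi(q)])\le\sqrt q+o(1)$. If $d\ge1$ is a fixed integer with $4dq<1$, then for large $n$
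$$0<d\,\xi(q)<\xi(4dq)<t.$$

**Proof.** The largest atom of $D$ tends to zero. This gives the limit, and shows that $\xi(q)>0$ for large $n$. Since $D<t$ always, all these quantiles are below $t$. If $w,w'\le\xi(q)$, then $D\le\xi(q)$, which gives the bound on $\mu_n$.

The remaining inequality follows from a simple form of a result of Alon and Yuster [17]. Cut the line into half-open intervals of length $\xi=\xi(q)$, and let $p_i$ be the probability that $w$ lies in the $i$th one. Then
$$\Pr[D\le d\xi]\le\sum_{|i-j|\le d}p_ip_j\le(2d+1)\sum_ip_i^2\le(2d+1)\Pr[D\le\xi].$$
The right side is less than $4dq$ for large $n$. ∎

Call a literal *cheap* if its price in $F$ is at most $\xi(q)$. Let $\beta_n(q)$ be the fraction of the $2n$ literals that are not cheap. It lies in $[0,1/2]$, is nonincreasing in $q$, and satisfies
$$|\mathrm{bone}(F)|\ge2n\,\beta_n(q).\tag{3}$$

Every subsequence of $n$ has a further subsequence along which the variables $\beta_n(q)$, for rational $q$, converge jointly in distribution. We fix such a subsequence until the end of Section 4.1. Call the limits $\beta(q)$, and put
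$$\beta=\lim_{q\downarrow0}\beta(q).$$
The variable $\beta$ may be random.

For numbers $x_{n,q}$, we write $x_{n,q}\rightsquigarrow x$ if $\lim_{q\downarrow0}\limsup_n|x_{n,q}-x|=0$. For example, $\mathbb Ef(\beta_n(cq))\rightsquigarrow\mathbb Ef(\beta)$ for every continuous $f$ and rational $c>0$.

### 3.2 Probes

We now build the tree that imitates a light unit clause.

**Definition 6.** Fix $q$ and an integer $L\ge1$. To *attach a probe* to an instance, make the following independent choices.

1. Choose a uniform literal $\ell$ of the instance, called the *target*. Add new variables $y_1,\dots,y_{2k-2}$, called the *anchors*.
2. For each anchor $y$, add $L$ clauses of the form $y\vee A$ with weights drawn from $\mu_n$. Each $A$ consists of $k-1$ independent uniform literals on the old variables.
3. Add the two *main clauses*
$$\ell\vee\neg y_1\vee\dots\vee\neg y_{k-1},\qquad\neg\ell\vee\neg y_k\vee\dots\vee\neg y_{2k-2}.$$
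Their weights $w$ and $w'$ are drawn from $\mu_n\otimes\mu_n$ conditioned on $w\le t$ and $\xi(q/2)<w-w'\le\xi(q)$.

By Lemma 1, the event in step 3 has probability tending to $(\varepsilon/2)^2q/4>0$.

Lemma 2 shows that an attached probe cannot be detected. Lemma 3 shows that its anchors are expensive to falsify.

**Lemma 2.** Fix $q$ and $L$. Attach to $F_N$ either one isolated variable or one probe, and let $r$ be the number of new variables. After a uniformly random relabeling of the variables, the result is within $o(1)$ of $F_{N+r}$ in total variation.

**Proof.** Consider a probe, and let $G=F_{N+r}$. A *copy* in $G$ consists of an ordered list of $r$ distinct anchors, a target literal on another variable, and an ordered list of distinct members of the multiset $G$. We require that these clauses have the form and satisfy the weight condition of Definition 6, and that no other clause contains an anchor. Let $X$ be the number of copies.

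By the Mecke formula for Poisson processes [18], the law of $G$ weighted by $X/\mathbb EX$ can be sampled as follows. Choose the anchors uniformly, take a Poisson instance on the other $N$ variables, and attach a probe to it. The mean number of clauses in this Poisson instance is
$$\alpha(N+r)\big(N/(N+r)\big)^k=\alpha N+O(1).$$
Hence the total variation distance in the lemma is at most $\mathbb E|X/\mathbb EX-1|+o(1)$.

There are $\Theta(n^{2k-1})$ choices of anchors and target. In $\mathbb EX$, each main clause contributes a factor $\Theta(n^{1-k})$. The clauses of step 2, the weight condition, and the absence of further clauses at the anchors each contribute $\Theta(1)$. Thus $\mathbb EX=\Theta(n)$.

By the same formula, pairs of copies that share no clause and no anchor or target variable contribute $(1+o(1))(\mathbb EX)^2$ to $\mathbb EX^2$. In any other pair, the $v$ anchor and target variables and the $c$ clauses form a connected incidence graph of bounded size. This graph has at least $v+c-1$ edges. So the expected number of such pairs is $O(n^{v+c-(v+c-1)})=O(n)$. Therefore $X/\mathbb EX\to1$ in $L^2$.

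For an isolated variable, the same proof applies with $X$ the number of isolated variables. ∎

For an anchor $y$ and an assignment $\sigma$ of the old variables, let $g_y(\sigma)$ be the total weight of the clauses $y\vee A$ in which $\sigma$ falsifies $A$. This is the cost of setting $y$ to false.

**Lemma 3.** Let $y$ be an anchor of a probe attached to $F$. For every integer $R$,
$$\lim_{L\to\infty}\limsup_n\ \Pr\Big[\min_\sigma\big(c_F(\sigma)+g_y(\sigma)\big)<\mathrm{opt}(F)+Rt\Big]=0.$$

**Proof.** In each of the $L$ clauses $y\vee A$, replace $y$ by an independent uniform old literal. This gives $L$ fresh random weighted clauses, whose cost function $\tilde g$ is at most $g_y$. Add them to $F$, and let $\sigma$ be a uniformly random optimal assignment of the enlarged instance.

The clauses of the enlarged instance are exchangeable. So, given this multiset and $\sigma$, the fresh clauses are a uniform sample from it without replacement. By (2) and the choice of $t$, w.h.p. at least a fraction $\varepsilon/3$ of all clauses are violated by $\sigma$ and have weight above $t$. With probability tending to 1 as $n\to\infty$ and then $L\to\infty$, at least $R$ fresh clauses are of this kind. In that case
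$$\min(c_F+g_y)\ge c_F(\sigma)+\tilde g(\sigma)\ge\mathrm{opt}(F)+Rt.\qquad∎$$

### 3.3 Compatibility of Cheap Literals

The next lemma is the main step of the proof.

**Lemma 4.** Fix $d$, and let $\ell_1,\dots,\ell_d$ be independent uniform literals, independent of $F$. With probability $\rightsquigarrow1$, a single assignment of excess at most $d\,\xi(q)$ satisfies all the cheap literals among them.

**Proof.** Let $J$ be the event that some assignment of excess at most $d\,\xi(q)$ satisfies all $d$ literals. Let $K$ be the event that all $d$ prices are at most $\xi(4dq)$. Then $J\subseteq K$ by Lemma 1, and $\Pr[K]\rightsquigarrow\mathbb E(1-\beta)^d$. We shall prove that
$$\Pr[J]\rightsquigarrow\mathbb E(1-\beta)^d.\tag{4}$$
This suffices. Indeed, (4) gives $\Pr[K\setminus J]\rightsquigarrow0$, and $K$ holds whenever all $d$ literals are cheap. Applying this to each of the $2^d$ subsets of the literals proves the lemma.

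*Step 1: probes act as light unit clauses.* For $1\le j\le d$, attach $j$ independent probes to $F$, with targets $\ell_1,\dots,\ell_j$. All their old literals are drawn from the variables of $F$. Choose a uniformly random optimal assignment of the result, and let $\sigma$ be its restriction to the variables of $F$.

Let $S$ be the event that every anchor $y$ satisfies
$$\min(c_F+g_y)\ge\mathrm{opt}(F)+(d+1)t.$$
By Lemma 3, $\limsup_n\Pr[S^c]\le\theta_L$, where $\theta_L\to0$ as $L\to\infty$.

Fix an old assignment $\tau$, and minimize the cost of a probe over its anchors. The minimum is
$$\begin{cases}\min\{w,\ g_{y_1}(\tau),\dots,g_{y_{k-1}}(\tau)\}&\text{if the target is false,}\\ \min\{w',\ g_{y_k}(\tau),\dots,g_{y_{2k-2}}(\tau)\}&\text{if the target is true.}\end{cases}$$
It always lies in $[0,t]$. Hence $\sigma$ belongs to the set $T$ of assignments whose excess in $F$ is at most $dt$.

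On the event $S$, we have $g_y(\tau)\ge t$ for all anchors $y$ and all $\tau\in T$. The two values above are then $w$ and $w'$. So, on $S$, the assignment $\sigma$ minimizes over $\tau\in T$ the function
$$c_F(\tau)+\sum_{i\le j}\gamma_i\,[\ell_i\text{ is false in }\tau],\qquad\gamma_i=w_i-w_i'\in(\xi(q/2),\xi(q)].\tag{5}$$
Comparing with an optimal assignment of $F$, we see that on $S$ the excess of $\sigma$ is at most $j\,\xi(q)$.

*Step 2: the probability that all targets are false.* Let $P_j$ be the probability that $\sigma$ falsifies all of $\ell_1,\dots,\ell_j$, and put $P_0=1$.

Suppose that $S$ holds. If all $j$ prices exceed $\xi(4dq)$, then all targets are false, because the excess of $\sigma$ is smaller than that. If instead $h_F(\ell_i)\le\xi(q/2)$ for some $i$, an assignment attaining this price lies in $T$. It gives (5) a value below $\mathrm{opt}(F)+\sum_{i\le j}\gamma_i$, so $\sigma$ cannot falsify all targets. Therefore
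$$\mathbb E\beta_n(4dq)^j-\Pr[S^c]\ \le\ P_j\ \le\ \mathbb E\beta_n(q/2)^j+\Pr[S^c].\tag{6}$$

*Step 3: inclusion–exclusion.* Now attach all $d$ probes, and single out $j$ of them. We claim that their targets are all false with probability $P_j+o(1)$.

Drawing the old literals of a probe from $n+O(1)$ variables instead of $n$ changes its law by $o(1)$. We may therefore apply Lemma 2 repeatedly. Up to relabeling, $F$ with the other $d-j$ probes is within $o(1)$ of $F_{n+r}$, where $r=(d-j)(2k-2)$. So is $F$ with $r$ isolated variables. Attaching the $j$ chosen probes to the latter instance gives the probability $P_j+o(1)$, as claimed.

Hence all $d$ targets are true with probability
$$\sum_{j=0}^d(-1)^j\binom djP_j+o(1).$$
If they are all true and $S$ holds, then $J$ holds by Step 1. The event $J$ does not depend on $L$. Let $n\to\infty$, then $L\to\infty$, then $q\downarrow0$. By (6), each $P_j$ tends to $\mathbb E\beta^j$, so the sum tends to $\mathbb E(1-\beta)^d$. This is the lower bound in (4). The upper bound follows from $J\subseteq K$. ∎

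## 4. Discontinuity of the Backbone

### 4.1 Two Inequalities for the Limit

Lemma 5 shows that $\beta$ is positive. Lemma 6 shows that it cannot then be small.

**Lemma 5.** Almost surely $\beta^k\ge\varepsilon$.

**Proof.** Add $d$ fresh random weighted clauses to $F$, and choose a uniformly random optimal assignment. By (2) and the exchangeability used in Lemma 3, it satisfies all the fresh clauses with probability at most $(1-\varepsilon)^d+o(1)$.

On the other hand, every fresh clause contains a cheap literal with probability $\rightsquigarrow\mathbb E(1-\beta^k)^d$. On this event, apart from probability $\rightsquigarrow0$, two things hold:

- by Lemma 4, some assignment of excess at most $kd\,\xi(q)$ in $F$ satisfies all the fresh clauses;
- by Lemma 1, all the fresh weights exceed $\xi(4kdq)>kd\,\xi(q)$.

Then every optimal assignment of the enlarged instance satisfies the fresh clauses. Thus $\mathbb E(1-\beta^k)^d\le(1-\varepsilon)^d$ for every $d$. Taking $d$th roots and letting $d\to\infty$ proves the lemma. ∎

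**Lemma 6.** The root $b_k(\alpha)$ exists, and almost surely $2\beta\ge b_k(\alpha)$.

**Proof.** Put $B=2\beta$. We first show that
$$\mathbb E(1-B)^j\ \ge\ \mathbb E\,\psi(B)^j\qquad\text{for every }j\ge1.\tag{7}$$

Fix a rational $q'\in(0,1)$. Call a variable of $G=F_{n+j}$ *soft* if both of its literals have price at most $\xi(q')$ in $G$. By Lemma 2, $G$ is within $o(1)$ of a relabeling of $F$ with $j$ isolated variables. So the fraction of soft variables converges in distribution to $1-2\beta(q')$. By symmetry, the last $j$ variables are all soft with probability tending to $\mathbb E(1-2\beta(q'))^j$.

We bound the same probability in another way. Up to $o(1)$ in total variation, $G$ consists of $F$ and an independent Poisson number $M$ of further clauses, with $\mathbb EM=jk\alpha$. Each further clause contains one of the last $j$ variables and $k-1$ independent uniform literals of $F$. All of these clauses contain a cheap literal of $F$ with probability
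$$\mathbb E\exp\!\big(-jk\alpha\,\beta_n(q)^{k-1}\big)\rightsquigarrow\mathbb E\,\psi(B)^j.$$

Suppose that this happens and that $M\le M_0$, for a constant $M_0$. By Lemma 4, apart from probability $\rightsquigarrow0$, an assignment of excess at most $kM_0\,\xi(q)$ in $F$ satisfies all the further clauses without using the last $j$ variables. Since $\mathrm{opt}(G)\ge\mathrm{opt}(F)$, every extension of it has excess at most $kM_0\,\xi(q)$ in $G$. For small $q$ this is below $\xi(q')$, so the last $j$ variables are soft. Hence
$$\mathbb E(1-2\beta(q'))^j\ge\mathbb E\,\psi(B)^j-\Pr[M>M_0].$$
Letting $M_0\to\infty$ and $q'\downarrow0$ gives (7).

By Lemma 5, $B>0$ almost surely. If (1) had no root in $(0,1)$, we would have $\psi(B)>1-B$ almost surely, contradicting (7) for $j=1$. So $b^*=b_k(\alpha)$ exists.

Suppose that $\Pr[B<b^*]>0$. Then some interval $[b_1,b_2]\subset(0,b^*)$ contains $B$ with probability $p>0$. On this interval, $(1-b)/\psi(b)\le\lambda$ for a constant $\lambda<1$. The function $\psi(b)^j-(1-b)^j$ is

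- nonnegative on $[0,b^*]$,
- at least $(1-\lambda)\,\psi(b_2)^j$ on $[b_1,b_2]$,
- at least $-(1-b^*)^j=-\psi(b^*)^j$ on $[b^*,1]$.

Its expectation at $B$ is therefore at least $p(1-\lambda)\psi(b_2)^j-\psi(b^*)^j$. Since $\psi(b_2)>\psi(b^*)$, this is positive for large $j$, contradicting (7). ∎

### 4.2 The Jump

**Theorem 1.** Let $k\ge3$, let the weights be diffuse, and let $\delta>0$.

1. If $\alpha<\alpha_k$, then w.h.p. $|\mathrm{bone}(F(n,\alpha))|\le\delta n$.
2. If $\alpha>\alpha_k$, then $b_k(\alpha)$ exists, and w.h.p.
$$|\mathrm{bone}(F(n,\alpha))|\ \ge\ \Big(\max\big\{b_k(\alpha),\ 2\varepsilon^{1/k}\big\}-\delta\Big)n,$$
where $\varepsilon$ is any constant with the property in Fact 1.

**Proof.** The first part is the standard argument of [4]. Choose $\alpha'$ with $\alpha<\alpha'<\alpha_k$. Suppose that $F(n,\alpha)$ is satisfiable and has more than $\delta n$ backbone literals. A further random clause consists of negated backbone literals with probability at least $(\delta/2)^k-o(1)$. So raising the density to $\alpha'$ makes the formula unsatisfiable w.h.p. By Fact 1, the supposed event has probability $o(1)$. Since $F(n,\alpha)$ is satisfiable w.h.p., the first part follows.

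For the second part, let $b$ denote the maximum in the statement. Along the subsequence of Section 3.1, Lemmas 5 and 6 give $2\beta\ge b$ almost surely. By (3), for every $q$,
$$\limsup_n\Pr\big[|\mathrm{bone}(F_n)|\le(b-\delta)n\big]\le\Pr[2\beta(q)\le b-\delta].$$
The right side tends to 0 as $q\downarrow0$. Every subsequence contains one of the kind used, so the probability tends to 0 along the full sequence. Lemma 9 transfers the bound to $F(n,\alpha)$. ∎

The first corollary makes the jump explicit.

**Corollary 1.** Let $k\ge3$, let the weights be diffuse, and let $\alpha>\alpha_k$. Then w.h.p. the backbone of $F(n,\alpha)$ has at least

1. $c_kn$ literals, where $c_k>0$ depends only on $k$;
2. $0.37n$ literals, if $k=3$ and $\alpha\le4.49$;
3. $(2k)^{-1/(k-2)}n$ literals, if $\alpha\le2^k$.

**Proof.** Equation (1) and the inequality $e^{-x}>1-x$ for $x>0$ give
$$b_k(\alpha)^{k-2}>2^{k-1}/(k\alpha).$$
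This proves the third statement, and the first for $\alpha\le\alpha_k+1$. For larger $\alpha$, split the clauses into blocks of density $\alpha_k+1$ and apply Fact 1 to each full block. This shows that $\varepsilon$ can be taken to be $\varepsilon(k,\alpha_k+1)/3$, which completes the first statement.

For $k=3$, equation (1) reads $-\ln(1-b)/b^2=3\alpha/4$. The left side decreases on $(0,0.37]$ and exceeds $3.374$ at $b=0.37$. The right side is at most $3.3675$ when $\alpha\le4.49$. Hence $b_3(\alpha)>0.37$. ∎

By Fact 2, the second statement covers an interval to the right of $\alpha_3$. The next corollary concerns ordinary unweighted formulas.

**Corollary 2.** Take an unweighted random $k$-CNF formula with $k\ge3$ and density $\alpha>\alpha_k$, and let $\delta>0$. Each of the following satisfiable subformulas implies at least $(b_k(\alpha)-\delta)n$ literals w.h.p.:

1. the maximum satisfiable subformula selected by the biased instance;
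2. the subformula obtained, as in [8], by scanning the clauses in random order and keeping each one that preserves satisfiability.

**Proof.** For the first, apply Theorem 1 with $\mu_n$ uniform on $(1,1+\rho)$.

For the second, use the weights $2^{n^3U}$, with $U$ uniform on $(0,1)$. W.h.p. any two weights differ by a factor of at least 2, so each exceeds the sum of all lighter ones. The optimal assignments are then exactly the solutions of the subformula kept by a scan in decreasing order of weight. This order is uniformly random. ∎

## 5. Height of the Jump for Large k

In this section, we combine Theorem 1 with two first moment computations. The first is the pair count of [7, 19]. The second is a variant of the count of covers in [16]. These counts leave open the possibility that optimal assignments lie far apart, and Theorem 1 excludes it.

Here $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$, and $n$ is large in terms of $k$. We assume that $\alpha_k<\alpha\le\alpha_k+3^{-k}$. A subformula of $F(n,\alpha)$ is *large* if it omits at most $3^{1-k}n$ clauses. By Fact 2, it has $an$ clauses, where
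$$a=2^k\ln2-(1+\ln2)/2+o(1).\tag{8}$$
There are only $\exp(O(k3^{-k})n)=\exp(o(2^{-k})n)$ choices for its set of clause indices.

We compute with independent uniform literals. This is allowed because all clauses then have distinct variables with probability bounded below in $n$.

**Lemma 7.** For large $k$, w.h.p. no large subformula has two solutions whose Hamming distance lies between $k^{-3}n$ and $n/4$.

**Proof.** Two assignments at distance $sn$ both satisfy a random clause with probability $1-2^{1-k}+2^{-k}(1-s)^k$. Fix the set of clause indices. By (8), the expected number of such pairs is at most $e^{nf(s)}$, where
$$f(s)=H(s)-\big(1-(1-s)^k\big)\ln2+O(2^{-k})$$
and $H$ is the binary entropy in natural units. There are three ranges.

- For $k^{-3}\le s\le1/k$, we have $H(s)\le s(1+3\ln k)$ and $1-(1-s)^k\ge ks/2$.
- For $1/k\le s\le k^{-1/2}$, we have $H(s)=o(1)$ and $1-(1-s)^k\ge1/2$.
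- For $k^{-1/2}\le s\le1/4$, we have $H(s)\le H(1/4)<\ln2$ and $(1-s)^k=o(1)$.

In each range, $f(s)\le-k^{-3}$ for large $k$. A union bound over $s$ and the sets of indices finishes the proof. ∎

A partial assignment is *closed* for a formula if every clause has a true literal or at least two unassigned literals. It is *supported* if each assigned variable supplies the only true literal of some clause. Write $sn$ for its number of unassigned variables.

**Lemma 8.** Let $\eta>0$ and let $k$ be large in terms of $\eta$. W.h.p. every large subformula has the following properties.

1. No closed partial assignment has $k^{-3}\le s\le2k^{-3}$.
2. Every closed and supported partial assignment with $s\le k^{-3}$ satisfies $|2^{k+1}s-1|\le\eta$.

**Proof.** Fix the set of clause indices, let $s\le2k^{-3}$, and put $z=2^{k+1}s$. For a given partial assignment, a random clause fails the condition for being closed with probability
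$$p=2^{-k}\big((1-s)^k+2ks(1-s)^{k-1}\big)=2^{-k}\big(1+ks+O(s/k)\big).$$
By (8),
$$a\ln(1-p)\le-ap-ap^2/2=-\ln2-ks\ln2+O(s/k)+2^{-k-1}(1+o(1)).$$
The number of partial assignments is at most $\exp\big(n[s-s\ln s+(1-s)\ln2]\big)$. So the expected number of closed ones is at most
$$\exp\Big(2^{-k-1}n\,\big[z(1-\ln z+o(1))+1+o(1)\big]\Big).\tag{9}$$
For $s\ge k^{-3}$ the bracket is less than $-1$. A union bound gives the first property.

Now condition on a given partial assignment being closed. The clauses remain independent. A clause has exactly one true literal, on a given assigned variable, with probability
$$\pi=\frac{k\,2^{-k}(1+s)^{k-1}}{n(1-p)},\qquad\text{and}\qquad an\pi=k\ln2+o(1).$$
Each clause supports at most one variable. By negative association for balls and bins [20], the probability that all assigned variables are supported is at most
$$\big(1-(1-\pi)^{an}\big)^{(1-s)n}\le\exp\big(-2^{-k}n(1+o(1))\big).$$
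Multiplying (9) by this factor replaces its bracket with
$$z(1-\ln z+o(1))-1+o(1).$$
The function $z-z\ln z-1$ is strictly concave, attains its maximum 0 at $z=1$, and decreases superlinearly as $z\to\infty$. So, for large $k$, the bracket is at most $-c(\eta)<0$ whenever $|z-1|>\eta$. A union bound gives the second property. ∎

**Theorem 2.** For every $\eta>0$ there is $k_0$ such that the following holds. If $k\ge k_0$, $\alpha_k<\alpha\le\alpha_k+3^{-k}$, and every $\mu_n$ is atomless, then w.h.p.
$$(1-\eta)\,2^{-k-1}\ \le\ 1-\frac{|\mathrm{bone}(F(n,\alpha))|}{n}\ \le\ (1+\eta)\,2^{-k-1}.$$

**Proof.** Almost surely, distinct sets of clauses have distinct weights. So all optimal assignments violate the same set $V$ of clauses. They are exactly the solutions of the subformula $\Phi$ obtained by deleting $V$.

We first check that $\Phi$ is large. Deleting the $\lceil2\cdot3^{-k}n\rceil$ lightest clauses leaves a uniformly random formula of density at most $\alpha_k-3^{-k}$, which is satisfiable w.h.p. Any set with more clauses is heavier than the deleted set. Hence $|V|\le\lceil2\cdot3^{-k}n\rceil$.

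By Corollary 1, for large $k$ the backbone has at least $3n/4$ literals w.h.p. So any two solutions of $\Phi$ are within distance $n/4$. By Lemma 7, their distance is then less than $k^{-3}n$.

The common part of any nonempty family of solutions of $\Phi$ is closed for $\Phi$. Indeed, a clause with no true literal and at most one unassigned literal would be violated by some member of the family. Start from one solution and add the others one at a time. Each step increases $s$ by less than $k^{-3}$. By the first part of Lemma 8, $s$ never reaches $k^{-3}$. Thus the backbone is a closed partial assignment with $s<k^{-3}$.

The backbone is also supported. Flipping a backbone variable in a solution must violate a clause of $\Phi$. In that clause, this variable supplies the only literal that is true under the backbone. The second part of Lemma 8 now gives the theorem. ∎

## 6. Conclusions

For every $k\ge3$ and all diffuse i.i.d. weights, the backbone of random weighted MAX-$k$-SAT is discontinuous at the satisfiability threshold. The lower bound on the jump does not depend on the weight law. For atomless weights and large $k$, only a fraction of about $2^{-k-1}$ of the variables remains outside the backbone just above the threshold. So in this model, backbone guided heuristics have a target of linear size at every density above the threshold. Our results do not show how to find it efficiently.

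Diffuseness is what provides pairs of weights that are nearly equal but not equal, and these make the probes light. The argument therefore gives no jump for a fixed law with atoms unless ties are broken first.

Three questions remain. The first is whether the backbone fraction converges to a constant for each fixed $k$, $\alpha$ and continuous weight law. The second is the exact height of the jump for $k=3$. The third is the behavior of the backbone inside the critical window, where only $o(n)$ clauses are violated and Lemma 3 is not available.

## Appendix

The transfer between the two models uses the fluctuations of the number of irrelevant clauses, an idea of Wilson [21].

**Lemma 9.** Let $\mathcal E_n$ be an event determined by the size of the backbone. If it has probability $o(1)$ for $F_n$, then it has probability $o(1)$ for $F(n,\alpha)$.

**Proof.** Call a clause *isolated* if its $k$ variables are distinct and occur in no other clause. Let $R$ be the instance obtained from $F_n$ by deleting the isolated clauses. It has the same backbone as $F_n$. Let $u$ be the number of variables that do not occur in $R$, and write $(x)_j$ for the falling factorial.

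Given $R$, the probability that there are $j$ isolated clauses is proportional to $(\alpha n^{1-k})^j(u)_{kj}/j!$. The ratio of consecutive terms is
$$\alpha n^{1-k}(u-kj)_k/(j+1),$$
which decreases in $j$.

Suppose that $u\ge cn$, where $c=e^{-k\alpha}/2$. Then at a mode $j^*$, both $j^*$ and $u-kj^*$ are $\Theta(n)$. So the ratio is $1+O(n^{-1/2})$ for $|j-j^*|\le\sqrt n$, and all probabilities in this range are within a constant factor of the largest. The largest is therefore $O(n^{-1/2})$.

Let $M$ be the number of clauses of $F_n$. Since $\Pr[M=m]=\Theta(n^{-1/2})$, we obtain
$$\Pr[\mathcal E_n,\ u\ge cn\mid M=m]=O(\Pr[\mathcal E_n])=o(1).$$
Given $M=m$, w.h.p. at least $cn$ variables occur in no clause, so $u\ge cn$. Hence $\Pr[\mathcal E_n\mid M=m]=o(1)$. Finally, $F(n,\alpha)$ is obtained by conditioning further on each clause having distinct variables. This event has probability bounded away from zero. ∎
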